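# A short proof of the (2k − 1)-approximation for generalized min-max k-clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Levin studied partitions into $k$ clusters under an oracle cost that is monotone, zero on singletons, and subadditive on intersecting sets. His main theorem asserts that the maximum cost of a cluster can be approximated within $2k-1$ for $k\ge 3$, and within $2$ for $k=2$. We prove the ratio $2k-1$ for all $k$ in two short paragraphs, directly from the axioms. The ratio $2$ for $k=2$ cannot be proved, because it is false: we show an unconditional lower bound of $k+1$, so the best ratio for two clusters is $3$. We also give short arguments for the total cost objective, with ratio $2-1/k$ for fixed $k$ and ratio $k$ in general.

**Keywords:** approximation algorithms, clustering, value oracles, farthest-first traversal.

## 1 Introduction

Let $E$ be a set of $n$ elements, and let $c$ assign a nonnegative cost to each subset of $E$, subject to three conditions:

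1. Sets with at most one element cost $0$.
2. If $S\subseteq T$, then $c(S)\le c(T)$.
3. If $S\cap T\neq\emptyset$, then $c(S\cup T)\le c(S)+c(T)$.

The values of $c$ are available through an oracle. A solution is a partition of $E$ into $k\le n$ clusters. Its cost is the largest cluster cost in the $k$ MIN-MAX problem, and the sum of the cluster costs in the $k$ MIN-SUM problem. We allow fewer than $k$ clusters, since splitting off a singleton increases neither objective. Throughout, $d(u,v)=c(\{u,v\})$, and the *diameter* of a set is the largest value of $d$ on it.

The model is due to Levin [6, 7]. Essentially the same set functions were later studied by Bryant and Tupper [1] under the name *diversities*. When $c$ is the diameter in a metric space, the min-max problem is called $k$Cluster, and Gonzalez [4] and Hochbaum and Shmoys [5] approximated it within $2$. The corresponding min-sum problem was treated by Doddi et al. [3] and by Charikar and Panigrahy [2].

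Levin's min-max algorithm runs an $\alpha$-approximation for $k$Cluster on the distances $d$. His main theorem [7, Theorem 2] states a ratio of $(k-1)\alpha+1$. He applies it with the algorithms of [4, 5] to get $2k-1$ for $k\ge3$, and with an exact algorithm to get $2$ for $k=2$. His proof, the only one we know of, verifies the triangle inequality and invokes the guarantee for $k$Cluster. It then builds an auxiliary graph on the optimal clusters, merges them along its components, and compares the output with the merged partition.

Our proof is for the same algorithm, with Gonzalez's subroutine. The idea is to **add the center of an output cluster to each optimal cluster that it meets**. The resulting sets share a point, so their costs can simply be added. We need no auxiliary graph, no merging process, no triangle inequality and no outside theorem.

Two parts of Levin's statement are false, and we disprove them. The merging step of [7] counts the cost of one optimal cluster where as many as $k$ are merged. For an *arbitrary* $\alpha$-approximate subroutine the true ratio is $(k-1)\alpha+k$. Thus the argument of [7], counted correctly, gives only $3k-2$ for $k\ge 3$, and reaching $2k-1$ requires more than the ratio of the subroutine. Moreover, no polynomial-time algorithm of any kind has ratio $2$ for $k=2$.

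**Paper outline.** Section 2 opens with the complete proof of the ratio $2k-1$ (Theorem 2). The rest of that section disproves the two false claims, and in doing so raises Levin's lower bound from $k$ to $k+1$. Section 3 is independent of Theorem 2. It improves the min-sum ratios $2$ and $4k-3$ of [7] and corrects the accompanying lower bound. Section 4 describes the remaining gap.

## 2 The $k$ min-max problem

We use the farthest-first traversal of Gonzalez [4].

**Algorithm 1**

1. Choose any center $r_1\in E$. For $i=2,\dots,k$, let the center $r_i$ be an element $u$, not chosen before, that maximizes $\min_{j<i}d(u,r_j)$.
2. Open one cluster for each center, and add every other element to the cluster of a nearest center.

This takes $O(nk)$ time and at most $nk$ oracle calls.

**Theorem 2** *For every $k$, Algorithm 1 is a $(2k-1)$-approximation for the $k$ min-max problem.*

**Proof.** Let $V_1,\dots,V_k$ be an optimal partition, of cost $z$. Let $u$ be a non-center, at distance $\delta$ from its center. Since $u$ was a candidate in every round of Step 1, the $k+1$ elements $r_1,\dots,r_k,u$ are pairwise at distance at least $\delta$. Two of them lie in the same $V_j$, so $\delta\le c(V_j)\le z$ by Property 2.

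Now let $U$ be an output cluster with center $r$. It is covered by the at most $k$ sets $V_j\cup\{r\}$ for which $V_j$ meets $U$. The one with $r\in V_j$ costs at most $z$. For each of the others, pick $u\in V_j\cap U$; Property 3 gives
$$c(V_j\cup\{r\})\le c(V_j)+c(\{u,r\})\le 2z .$$
All these sets contain $r$, so Properties 2 and 3 give $c(U)\le z+(k-1)\cdot 2z=(2k-1)z$. ∎

The pigeonhole argument in the first paragraph is Gonzalez's, and attaching a pair to an optimal cluster is a step that also appears in [7]. The second paragraph applies to any method that keeps every element within distance $z$ of its center.

We next determine what happens when only the ratio of the subroutine is known.

**Proposition 3** *Let $k\ge2$ and $\alpha\ge1$. An $\alpha$-approximate solution of $k$Cluster for the distances $d$ is a $((k-1)\alpha+k)$-approximate solution of the $k$ min-max problem, and this ratio is attained.*

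**Proof.** Let $z$ be the min-max optimum. By Property 2 the optimum of $k$Cluster is at most $z$, so each given cluster $U$ has diameter at most $\alpha z$. The second paragraph of the preceding proof, with any $r\in U$, gives $c(U)\le z+(k-1)(1+\alpha)z$, as claimed.

For tightness, let $E$ consist of disjoint triples $V_1,\dots,V_k$. Put $g(0)=0$, $g(1)=\alpha$ and $g(2)=g(3)=\alpha+1$. For nonempty $S$ let
$$c(S)=\sum_{j=1}^k g(|S\cap V_j|)-\alpha .$$
Properties 1 and 2 are immediate. Concavity of $g$ gives $c(S)+c(T)\ge c(S\cup T)+c(S\cap T)$ whenever $S\cap T\ne\emptyset$, and hence Property 3.

Each $V_j$ costs $1$ and each pair costs $1$ or $\alpha$. So both problems have optimum $1$, and every partition is $\alpha$-approximate for $k$Cluster. But a cluster with two elements from each triple costs $k(\alpha+1)-\alpha=(k-1)\alpha+k$. ∎

We turn to a lower bound for all algorithms. Levin [7, Theorem 3] states a bound of $k$, using a hidden random partition. His cost function violates Property 3 when $k\ge3$: a hidden block and a transversal of the blocks each cost $1$, while their union costs $k$. We keep the hidden partition and change the function. As in Svitkina and Fleischer [9], we compare it with a function that depends only on cardinality.

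For integers $q\ge2$ and $p\ge1$, let $n=p(2q)^q$, and for real $x\ge0$ let
$$h(x)=\min\{j\in\{1,2,\dots\}: x\le p(2q)^{j-1}\}.$$
Then $h$ is nondecreasing, $h\ge1$, $h(2qx)\le h(x)+1$, and $h(n/q)=h(n)=q+1$. It is also subadditive, because $h(x+y)\le\max\{h(x),h(y)\}+1\le h(x)+h(y)$.

**Lemma 4** *Fix $q\ge 2$ and a deterministic clustering algorithm that makes polynomially many oracle calls. For all large $p$ and every $k\le n$, there is a cost function $c$ on $n$ elements, satisfying Properties 1–3, such that*

(a) *$E$ can be partitioned into at most $q$ sets of cost at most $1$;*

(b) *every cluster $S$ with $|S|\ge2$ that the algorithm returns has $c(S)=h(|S|)$.*

**Proof.** Place each element independently and uniformly in one of the blocks $E_1,\dots,E_q$, and define
$$f(S)=\min_{I\subseteq\{1,\dots,q\}}\Big(|I|+h\big(\big|S\setminus\textstyle\bigcup_{i\in I}E_i\big|\big)\Big).$$
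The function $f$ is monotone and at least $1$. Taking the union of two minimizing index sets shows that $f(S\cup T)\le f(S)+f(T)$. If $S\subseteq E_i$, adding $i$ to a minimizing index set for $T$ shows that $f(S\cup T)\le 1+f(T)$. Let
$$c(S)=\begin{cases}0&\text{if }|S|\le1,\\ 1&\text{if }|S|\ge2\text{ and }S\text{ lies in one block},\\ f(S)&\text{otherwise.}\end{cases}$$
Properties 1 and 2 and claim (a) are clear, and $c\le f$. Property 3 is trivial if $S$ or $T$ is a singleton, so suppose neither is. If each lies in a block, it is the same block, and the union costs $1$. The two inequalities for $f$ cover the remaining cases.

Let $c_0(S)=h(|S|)$ for $|S|\ge2$, and $c_0(S)=0$ otherwise. This function also satisfies Properties 1–3. We claim that for each fixed $S$,
$$\Pr[c(S)\ne c_0(S)]\le q\,e^{-p/(8q)}. \tag{1}$$
If $|S|\le1$ both values are $0$, and if $2\le|S|\le p$ both are $1$. Suppose $|S|>p$. The Chernoff bound states that a binomial variable of mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$ (see [8]). Hence, except with the probability in (1), every block contains at least $|S|/(2q)$ elements of $S$. In that event $c(S)=f(S)$, and in the minimum defining $f(S)$:

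- the empty index set gives $h(|S|)$;
- a nonempty proper index set gives at least $1+h(|S|/(2q))\ge h(|S|)$;
- the full index set gives $q+1\ge h(|S|)$.

This proves (1).

Run the algorithm on $c_0$. The sets that it queries or returns are polynomially many and do not depend on the blocks. By (1), with probability $1-o(1)$ as $p\to\infty$, the functions $c$ and $c_0$ agree on all of them. For such a $c$ the run is unchanged, and (b) holds. ∎

**Theorem 5** *For every fixed $k\ge2$, every polynomial-time algorithm for the $k$ min-max problem has ratio at least $k+1$. In particular, the best ratio for $k=2$ is exactly $3$.*

**Proof.** Apply Lemma 4 with $q=k$. The optimum is at most $1$, while the largest returned cluster costs at least $h(n/k)=k+1$. For $k=2$, Theorem 2 matches this bound. ∎

The bound also holds for randomized algorithms. Fixing the random bits in the last paragraph of the proof of Lemma 4, and then averaging, yields one function $c$ for which (b) holds with probability $1-o(1)$.

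## 3 The $k$ min-sum problem

We use the following inequality from [7], which is Property 3 applied twice. If $a\in A$ and $b\in B$, then
$$c(A\cup B)\le c(A\cup\{b\})+c(B)\le c(A)+d(a,b)+c(B). \tag{2}$$
Let $D=\{d(u,v):u,v\in E\}$. For $t\in D$ and $X\subseteq E$, let $G_t[X]$ be the graph on $X$ whose edges are the pairs with $d(u,v)\le t$. Call $X$ *$t$-connected* if this graph is connected.

### 3.1 Fixed values of $k$

Let $X$ denote the set of elements not yet clustered. A *step* chooses $t\in D$ and makes one component of $G_t[X]$ a cluster.

**Algorithm 6** Try every sequence of at most $k$ steps that exhausts $E$, and return the cheapest resulting partition.

Each step offers at most $n^3$ choices, so the running time is $n^{O(k)}$. The analysis charges each merge to the narrower of the two sets, an idea from the proof of [7, Theorem 5].

**Theorem 7** *Algorithm 6 is a $(2-1/k)$-approximation for the $k$ min-sum problem.*

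**Proof.** Suppose $X$ is partitioned into nonempty sets $A_1,\dots,A_m$, where $A_i$ is $t_i$-connected and $t_1\le\dots\le t_m$. We show by induction on $m$ that at most $m$ steps can exhaust $X$ at total cost at most
$$\sum_{i=1}^m c(A_i)+\sum_{i=1}^{m-1}t_i .$$
For $m=1$, take $X$ itself. Let $m>1$. If $A_1$ is a component of $G_{t_1}[X]$, make it a cluster and apply induction to the rest. Otherwise an edge of $G_{t_1}[X]$ joins $A_1$ to another set $A_j$. Then $A_1\cup A_j$ is $t_j$-connected, and by (2) it costs at most $c(A_1)+c(A_j)+t_1$. Merge $A_1$ into $A_j$ and apply induction.

Now let the $A_i$ be the $m\le k$ clusters of an optimal solution, of cost $z$, and let $t_i$ be their diameters. Since $t_i\le c(A_i)$ and $t_m$ is the largest, $\sum_{i<m}t_i\le(1-1/m)z\le(1-1/k)z$. ∎

### 3.2 Unbounded values of $k$

Here it suffices to take the best level of the classical single-linkage hierarchy.

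**Algorithm 8** For each $t\in D$ such that $G_t[E]$ has at most $k$ components, evaluate the partition into components. Return the cheapest one.

**Theorem 9** *Algorithm 8 is a polynomial-time $k$-approximation for the $k$ min-sum problem.*

**Proof.** At most $n^2$ partitions are evaluated. Fix an optimal solution, of cost $z$, and let $t\le z$ be the largest diameter of its clusters. Each of these clusters lies within a component of $G_t[E]$. So there are at most $k$ components, and they arise from the optimal clusters by at most $k-1$ merges along edges of $G_t[E]$. By (2), their total cost is at most $z+(k-1)t\le kz$. ∎

### 3.3 A lower bound

Theorem 7 shows that the lower bound of $2$ in [7, Theorems 9 and 10] fails for every fixed $k$. The function used there gives cost $1$ to every pair and to two complementary halves of $E$, but cost $4$ to $E$, contrary to (2). When $k$ is part of the input, the bound does hold, in a stronger form.

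**Theorem 10** *If $k$ is part of the input, no polynomial-time algorithm approximates the $k$ min-sum problem within a constant.*

**Proof.** Fix any $q\ge2$ and apply Lemma 4 with $k=n-n/q+1$. By (a), some set of at least $n/q$ elements costs at most $1$. Making all other elements singletons shows that the optimum is at most $1$. Since $k<n$, the output has at most $k-1$ singletons, so its other clusters contain at least $n/q$ elements in total. By (b) and the subadditivity of $h$, it costs at least $h(n/q)=q+1$. ∎

## 4 Concluding remarks

For $k\ge3$, we leave open where the best polynomial-time ratio for the min-max problem lies between $k+1$ and $2k-1$. The analysis of Algorithm 1 is tight: in the example of Proposition 3 with $\alpha=1$ all distances are equal, and ties may be broken to produce a cluster of cost $2k-1$.

For fixed $k$, counting oracle calls cannot raise the lower bound. One can query all sets of at most $k$ elements, and then search exhaustively for a partition that minimizes the largest cost of such a set inside a cluster. This minimum is at most the optimum $z$. In any resulting cluster, choose one element from each optimal cluster that it meets. The chosen set costs at most $z$, and attaching those optimal clusters to it bounds the cost of the cluster by $(k+1)z$. The remaining question for fixed $k$ is therefore one of running time.
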